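# Ridge-Regularized Sparse Logistic Regression: The Sharp Worst-Case Feature Budget and an Accelerated Method That Attains It

Claude

*Autonomous unpublished manuscript*

***Abstract*— Finding the best $k$ features for ridge-regularized logistic regression (LR) is intractable, so efficient methods select more than $k$. This paper determines how many are needed in the worst case. Let $\kappa_1$ be the largest coordinate-wise curvature of the objective divided by the ridge weight, and let $0<\eta\le1$. On arbitrary data, rounding the weight scaling relaxation of Tan, Tsang, and Wang matches the best $k$-feature objective to any accuracy with $\lceil(1+\eta)\kappa_1k\rceil+8/\eta$ features. Doing so with $(1-\eta)\kappa_1k$ features is NP-hard.**

**The proposed method is also accelerated. Suppose that an objective has restricted condition number $\kappa$ at sparsity level $90(\kappa k/\eta)\ln(8/\eta)$. Then relative accuracy $\epsilon$ is reached with $\lceil(1+\eta)\kappa k\rceil$ features and $O(\sqrt{\kappa/\eta}\,\ln(8/(\eta\epsilon)))$ gradient evaluations. Earlier guarantees with $O(\kappa k)$ features need order $\kappa$ evaluations. In high dimension and for $k$ large relative to $\kappa$, no black-box method with polynomially many evaluations improves the leading constant of $\kappa k$.**

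***Index Terms*— Acceleration, convex relaxation, feature selection, hardness of approximation, sparse logistic regression.**

## I. Introduction

Logistic regression (LR) is often applied to data with far more features than a useful model can contain. Given examples $(x_i,y_i)\in\mathbb R^m\times\{\pm1\}$, $i=1,\dots,n$, and a parameter $C>0$, the best model with $k$ features solves

$$\min_{\|w\|_0\le k}f(w),\qquad f(w)=\frac12\|w\|^2+C\sum_{i=1}^n\ln\big(1+e^{-y_iw'x_i}\big).\tag{1}$$

Tan, Tsang, and Wang [1] proposed to replace (1) by minimax sparse LR (MSLR). This convex model scales the weights by a vector $d\in[0,1]^m$ with a bounded sum. Their solver scans the features a few times and keeps the highest scoring ones in each scan. They point out that the tightness of the relaxation behind their earlier method was unknown, and they report that ten scans work well in experiments.

Two questions underlie that work. How many features must an efficient method select to be as good as the solution of (1)? How many scans does it need to find them?

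To state what is known, write $G(w)=f(0)-f(w)$ for the *gain* of $w$, and $G_k$ for the largest gain of a $k$-sparse vector. Let $\kappa$ be a restricted condition number of $f$. Table I lists guarantees for reaching gain $(1-\epsilon)G_k$. The earlier ones all need order $\kappa$ full gradients, although order $\sqrt\kappa$ suffices without a sparsity constraint. They also leave the optimal number of features undetermined.

**TABLE I.** Guarantees for gain $(1-\epsilon)G_k$. Each method measures $\kappa$ at a level proportional to its number of features, $\eta$ is fixed, and $\tilde O$ hides logarithms.

| Method | Features | Full gradients |
|---|---|---|
| Greedy selection [2]–[4] | $O(\kappa k\ln(1/\epsilon))$ | $\tilde O(\kappa k)$ |
| Hard thresholding [5] | $O(\kappa^2k)$ | $\tilde O(\kappa)$ |
| Optimal or regularized thresholding [6], [8] | $O(\kappa k)$ | $\tilde O(\kappa)$ |
| This paper | $\lceil(1+\eta)\kappa k\rceil$ | $O(\sqrt\kappa\ln(2/\epsilon))$ |

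Let $\kappa_1=1+\frac C4\max_j\sum_ix_{ij}^2$. This paper makes the following contributions.

1. An accelerated method is given for sparse optimization under restricted strong convexity and smoothness. It is deterministic, keeps its iterates sparse, and never refits a model.
2. The worst-case approximability of (1) is determined. For fixed $t$, a fixed bound on $\kappa_1$, and large $k$, an efficient method with $tk$ features attains the fraction $\min\{1,t/\kappa_1\}$ of $G_k$, up to an arbitrarily small loss. When $t<\kappa_1$, any larger fraction is NP-hard to guarantee. The optimal fraction is attained by rounding MSLR.
3. For black-box objectives in high dimension, the threshold $\kappa k$ is shown to be sharp for large $k$, without any complexity assumption.

Section II studies the relaxation and its rounding. Section III presents the accelerated method, Section IV gives the lower bounds, and Section V concludes.

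## II. Weight Scaling and Rounding

### A. Notations and Definitions

The superscript $'$ denotes transposition, $\|\cdot\|$ the Euclidean norm, and $e_j$ a coordinate vector. Given $k\ge1$, $\eta\in(0,1]$, and $\kappa\ge1$, put

$$\delta=\frac\eta8,\quad b=(1+\delta)^2k,\quad\tau=\frac14\sqrt{\frac\eta\kappa},\quad r=\Big\lceil\frac{2k}\tau\Big\rceil,\quad s_0=\frac{90\kappa k}\eta\ln\frac8\eta.$$

Two settings are treated together.

*Setting A (black box).* The function $f$ is differentiable, and one call returns its value and gradient at a point. Whenever the supports of $w$ and $\bar w$ together contain at most $s_0$ indices,

$$\frac\mu2\|\bar w-w\|^2\le f(\bar w)-f(w)-\nabla f(w)'(\bar w-w)\le\frac L2\|\bar w-w\|^2,\tag{2}$$

where $\mu>0$ and $L=\kappa\mu$. Put $\kappa_0=\kappa$ and $\Lambda=L$.

*Setting B (LR on arbitrary data).* The function $f$ is that of (1), so that

$$I\preceq\nabla^2f\preceq H:=I+\frac C4\sum_ix_ix_i'.$$

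Let $\kappa_a$ be the largest eigenvalue of a principal submatrix of $H$ of order at most $a$. This agrees with the definition of $\kappa_1$ above. Let $\kappa$ be any number with $\kappa\ge\kappa_{2r}$. The choice $\kappa=\kappa_m\le m\kappa_1$ always qualifies. Put $\mu=1$, $L=\kappa$, $\kappa_0=\kappa_1$, and $\Lambda=(1+\delta)\kappa_1$.

Since $(1+\delta)^3/(1-\delta)^2\le1+8\delta$ for $\delta\le1/8$, both settings satisfy

$$\Lambda b\le(1-\delta)^2\mu\cdot(1+\eta)\kappa_0k.\tag{3}$$

### B. The Relaxation

For a real budget $a>0$, with the convention $0/0=0$, define

$$\Omega_a(w)=\min\Big\{\sum_j\frac{w_j^2}{d_j}:d\in[0,1]^m,\ \sum_jd_j\le a\Big\},\qquad\Gamma_a(w)=\Omega_a(w)-\|w\|^2.$$

The function $\Omega_a$ is convex, because $w_j^2/d_j$ is jointly convex. The penalty $\Gamma_a$ is nonnegative and vanishes when $\|w\|_0\le a$. Written in terms of the scaled weights, MSLR with budget $k$ is the problem $\min_w f(w)+\frac12\Gamma_k(w)$.

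If $\|w\|_0>a$, let $\theta_a(w)$ be the solution $\theta>0$ of $\sum_j\min\{1,|w_j|/\theta\}=a$. It decreases with $a$. The choice $d_j=\min\{1,|w_j|/\theta\}$ minimizes $w_j^2/d_j+\theta^2d_j$ on $[0,1]$. Hence it is optimal, and

$$\Omega_a(w)=\sum_j|w_j|\max\{|w_j|,\theta_a(w)\}.\tag{4}$$

The next lemma shows that a larger budget reduces the penalty at least in proportion.

**Lemma 1:** If $0<a\le\bar a$ and $0<\alpha\le1$, then $\Gamma_{\bar a}(w)\le(a/\bar a)\Gamma_a(w)$ and $\Omega_{\alpha a}(\alpha w)\le\alpha\Omega_a(w)$.

*Proof:* Let $d$ be optimal for $\Omega_a(w)$, let $t=\bar a/a$, and put $\bar d_j=td_j/(1-d_j+td_j)$. Then $\bar d_j\le\min\{1,td_j\}$, so $\bar d$ is feasible for the budget $\bar a$. On the support of $w$ we have $1/\bar d_j-1=(1/d_j-1)/t$, which gives the first claim. The scaling $\alpha d$ gives the second. ∎

### C. Rounding

For an integer $s\ge1$, we define an operation $\mathrm{Round}_s(w)$. If $\|w\|_0\le s$, it returns $w$. Otherwise, fix $\theta=\theta_s(w)$ and $\sigma_j=\mathrm{sign}(w_j)$. Call an entry *fractional* if its magnitude lies in $(0,\theta)$. The fractional magnitudes sum to $q\theta$ for an integer $q$.

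- In Setting A, take the $q$ fractional entries with the smallest values of $\sigma_j(\nabla_jf(w)-Lw_j)$ and set them to $\sigma_j\theta$. Set the other fractional entries to zero.
- In Setting B, repeat the following move while at least $1+1/\delta$ entries are fractional. Choose fractional $i\ne j$ minimizing $\xi'H\xi$, where $\xi=\sigma_ie_i-\sigma_je_j$. Consider the segment through the current point, in direction $\xi$, on which $\sigma_iw_i,\sigma_jw_j\in[0,\theta]$. Move to the endpoint with the smaller value of $f-\frac\Lambda2\|\cdot\|^2$.

**Lemma 2:** Let $\tilde w=\mathrm{Round}_s(w)$, and assume $\|w\|_0\le s_0$ in Setting A. Then

$$f(\tilde w)\le f(w)+\frac\Lambda2\Gamma_s(w),\qquad\Gamma_a(\tilde w)\le\Gamma_a(w)\quad\text{for }0<a\le s.$$

Moreover, $\|\tilde w\|_0\le s$ in Setting A and $\|\tilde w\|_0\le s+1/\delta$ in Setting B.

*Proof:* Assume $\|w\|_0>s$. We first show that

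$$f(\tilde w)-f(w)\le\frac\Lambda2\big(\|\tilde w\|^2-\|w\|^2\big),\qquad\|\tilde w\|\ge\|w\|.\tag{5}$$

In Setting A, the choice of entries gives $(\nabla f(w)-Lw)'(\tilde w-w)\le0$. With the upper bound in (2), this is the first inequality. The second holds because $\|\tilde w\|^2=\Omega_s(w)$ by (4).

In Setting B, suppose that $F\ge1+1/\delta$ entries are fractional, and let $\sigma$ be the sign vector restricted to them. The average of $\xi'H\xi$ over fractional pairs is at most

$$\frac{2F^2\kappa_1-2\sigma'H\sigma}{F(F-1)}\le2\Lambda.$$

Since $\|\xi\|^2=2$, the function $f-\frac\Lambda2\|\cdot\|^2$ is concave along the chosen segment, so the move does not increase it. The two endpoints have equal norms, so the move does not decrease the norm. Each move removes a fractional entry. This proves (5).

In both settings, the entries of magnitude at least $\theta$ are unchanged. The other magnitudes stay at most $\theta$ and keep their sum. Hence $\|\tilde w\|^2\le\Omega_s(w)$ by (4), and (5) gives the bound on $f(\tilde w)$.

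Since $\theta_a(w)\ge\theta$, the scaling $d_j=\min\{1,|\tilde w_j|/\theta_a(w)\}$ sums to $a$ and shows that $\Omega_a(\tilde w)\le\Omega_a(w)$. With (5), this gives the bound on $\Gamma_a$.

Finally, $\sum_j\min\{1,|\tilde w_j|/\theta\}=s$. So at most $s$ entries have magnitude at least $\theta$, and at most $s-1$ do if a fractional entry remains. The support bounds follow. ∎

The two lemmas quantify the tightness of MSLR.

**Proposition 1:** For the objective (1) on arbitrary data, let $V_k$ be the optimal value of MSLR with budget $k$. Let $0<\delta\le1/8$ and $s=\lceil(1+\delta)\kappa_1k\rceil$. Then

$$\min_{\|w\|_0\le s+1/\delta}f(w)\le V_k\le\min_{\|w\|_0\le k}f(w).$$

*Proof:* The right inequality holds because $\Gamma_k$ vanishes on $k$-sparse vectors. For the left one, round a minimizer of MSLR and use $\Lambda\Gamma_s\le\Gamma_k$. ∎

## III. Accelerated Feature Selection

An accelerated proximal method applied directly to the relaxation can produce dense iterates, to which (2) does not apply. We therefore truncate each proximal step to the $r$ highest scoring features. The small surplus of the budget $b$ over $k$ pays for this truncation in full.

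### A. A Sparse Proximal Step

Let $\rho=(1-\delta)\tau/\delta$. Given $z\in\mathbb R^m$, let $A$ index its $r$ largest magnitudes, or all entries if $r\ge m$. Put $d_j=0$ outside $A$.

If $z$ has at most $b$ nonzero entries in $A$, put $d_j=1$ on them and $d_j=0$ elsewhere. Otherwise, put

$$d_j=\min\{1,\max\{0,|z_j|/\lambda-\rho\}\},\qquad j\in A,$$

with $\lambda>0$ chosen so that $\sum_jd_j=b$. Define the $r$-sparse vector $\mathrm{Shrink}(z)$ by

$$\mathrm{Shrink}(z)_j=\frac{d_jz_j}{d_j+\rho}.$$

Against $k$-sparse competitors, this vector satisfies the optimality inequality of an exact proximal point.

**Lemma 3:** If $v=\mathrm{Shrink}(z)$ and $\|u\|_0\le k$, then

$$(z-v)'(u-v)\le\frac\rho2\big(\|u\|^2-\Omega_b(v)\big).$$

*Proof:* Put $c_j=z_j/(d_j+\rho)$ for all $j$, and $D=\sum_jd_jc_j^2$. Then $z-v=\rho c$, $c'v=D$, and $\Omega_b(v)\le D$.

Among the scalings of budget $b$ supported in $A$, the vector $d$ maximizes $\sum_jd_jc_j^2$. This is clear in the first case of the definition. In the second case, within $A$ we have $|c_j|\ge\lambda$ if $d_j>0$, and $|c_j|\le\lambda$ if $d_j<1$.

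Let $J$ be the support of $u$. We claim that $\sum_{j\in J}c_j^2\le D$. If $J\subseteq A$, this follows from maximality.

Otherwise $|A|=r$. Let $B=\{j\in A:d_j\le\delta\rho\}$. Since $\delta\le1/8$ and $\tau\le1/4$,

$$|B|\ge r-\frac b{(1-\delta)\tau}\ge b.$$

For $j\in B$ and $i\notin A$,

$$|c_j|\ge\frac{|z_j|}{(1+\delta)\rho}\ge\frac{|c_i|}{1+\delta}.$$

Give weight one to each index of $J\cap A$, and spread the total weight $(1+\delta)^2|J\setminus A|$ evenly over $B\setminus J$. This scaling is feasible, because

$$(1+\delta)^2|J\setminus A|\le b-|J\cap A|\le|B\setminus J|.$$

Its value is at least $\sum_{j\in J}c_j^2$, which proves the claim.

It follows that $c'u\le\frac12\|u\|^2+\frac12D$. Therefore

$$(z-v)'(u-v)=\rho(c'u-D)\le\frac\rho2(\|u\|^2-D)\le\frac\rho2\big(\|u\|^2-\Omega_b(v)\big).\qquad∎$$

### B. The Algorithm

Algorithm 1 alternates accelerated steps with rounding, which keeps the support from growing. Its candidates are compared by

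$$\Psi(w)=f(w)+\tfrac12(1-\delta)^2\mu\,\Gamma_b(w).$$

**Algorithm 1** Accelerated weight scaling

*Input:* $k,\eta,\mu,\kappa$, an integer budget $s\ge1$, and an accuracy $\epsilon\in(0,1)$.

*Initialization:* Set $w=v=0$ and

$$s_*=\lceil(1+\eta)\kappa_0k\rceil,\quad N=\Big\lceil\frac2\tau\ln\frac1\delta\Big\rceil,\quad K=\Big\lceil\frac{\ln(1/\epsilon)}{\ln(1/\delta)}\Big\rceil,\quad\alpha=\min\Big\{1,\frac s{(1+\eta)\kappa_0k}\Big\}.$$

1. Repeat the following three updates $N$ times:
$$p\leftarrow(1-\tau)w+\tau v,$$
$$v\leftarrow\mathrm{Shrink}\Big((1-\tau)v-\frac\tau{\delta\mu}\big(\nabla f(p)-\mu p\big)\Big),$$
$$w\leftarrow(1-\tau)w+\tau v.$$
2. Record $w$ as a candidate, and set $w\leftarrow\mathrm{Round}_{s_*}(w)$. If fewer than $K$ candidates have been recorded, go to Step 1.
3. Let $w^\circ$ be the candidate with the smallest $\Psi$. Output $\hat w=\mathrm{Round}_s(\alpha w^\circ)$.

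### C. Convergence

**Theorem 1:** In Setting A, Algorithm 1 makes $O\big(\sqrt{\kappa/\eta}\,\ln(8/(\eta\epsilon))\big)$ calls, all at $s_0$-sparse points. Its output satisfies

$$\|\hat w\|_0\le s,\qquad G(\hat w)\ge(1-\epsilon)\min\Big\{1,\frac s{(1+\eta)\kappa k}\Big\}G_k.$$

**Theorem 2:** In Setting B, Algorithm 1 makes $O\big(\sqrt{\kappa/\eta}\,\ln(8/(\eta\epsilon))\big)$ scans of the features and stores $O(s_0)$ feature columns. Its output satisfies

$$\|\hat w\|_0\le s+\frac8\eta,\qquad G(\hat w)\ge(1-\epsilon)\min\Big\{1,\frac s{(1+\eta)\kappa_1k}\Big\}G_k.$$

Both theorems are proved in Appendix A. In Theorem 2, correlations among the features affect only the bounds on scans and storage. The size of the selected model depends on the data only through the largest column norm.

### D. Discussions of Related Work

*The relaxation.* For integer $a$, $\Omega_a$ is the squared $k$-support norm [10], with $a$ in the role of $k$. Without truncation, Shrink is its known proximal map [11]. The relaxation was also studied in [12]. Randomized rounding and sparsification of it for ridge regression appear in [12]–[14], and [15] bounds its gap through the rank of the data. Linearly convergent solvers for the relaxation itself are given in [16].

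*Borrowed tools.* The level $\theta_s$ is that of minimum-variance unbiased sparsification [17]. The pairwise moves are a form of pipage rounding [18]. Step 1 has the standard accelerated form described in [19]. What this paper adds is their combination with the budget exchange of Lemma 1 and the error-free truncation of Lemma 3.

*Sparse optimization.* Greedy selection of $s$ features is guaranteed the fraction $1-e^{-s/(\kappa_1k)}$ of $G_k$ for (1) [2]–[4]. Sparsity $O(\kappa k)$, independent of the accuracy, was obtained by Liu and Barber [6] and by Axiotis and Sviridenko [7], [8]. The thresholded gradient schemes considered in [6] cannot work below $(2\kappa-1)k$ features. Hard thresholding with momentum was analyzed in [9] under restrictions on the condition number. To our knowledge, Theorem 1 is the first to combine $O(\kappa k)$ features with order $\sqrt\kappa$ gradients under restricted conditions alone.

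*Hardness.* Variable selection without a bound on conditioning is hard to approximate [20]. Under a small-set expansion hypothesis, [21] excludes $O(\kappa^{1-\gamma}k)$ features for least squares, where $\kappa$ is the restricted condition number. Theorem 3 below concerns the smaller parameter $\kappa_1$, gives the exact constant, and assumes only $\mathrm P\ne\mathrm{NP}$.

### E. Computational Complexity

Operation counts refer to exact real arithmetic. Besides the gradient, one iteration takes $O(m+r\log r)$ operations. Rounding takes one call and a sort in Setting A. In Setting B it uses only stored columns, and its cost is polynomial in $n$ and $s_0$. With the choice $\kappa=m\kappa_1$, the method for (1) is polynomial in $n$, $m$, $\kappa_1$, $1/\eta$, and $\ln(1/\epsilon)$ on all data.

## IV. Lower Bounds

### A. Logistic Regression

**Theorem 3:** Fix rational numbers $\kappa>1$, $0<t<\kappa$, and $\eta>0$. Given an instance of (1) with rational data and $\kappa_1\le\kappa$, and a rational number $Y>0$, it is NP-hard to distinguish between

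$$G_k\ge Y\qquad\text{and}\qquad G_{\lfloor tk\rfloor}\le(t/\kappa+\eta)Y.$$

The proof is in Appendix B. Together with Theorem 2, this identifies $\min\{1,t/\kappa\}$ as the optimal worst-case fraction for large $k$, up to an arbitrarily small loss, unless $\mathrm P=\mathrm{NP}$.

Taking $t$ close to $\kappa$ shows that the leading term $\kappa_1k$ in Proposition 1 cannot be improved by any polynomial-time computable relaxation, under the same assumption. Taking $t=1$ gives the optimal ratio $1/\kappa$ when no extra features are allowed.

### B. Black-Box Objectives

**Theorem 4:** Let $\kappa>1$, $0<\eta\le1$, $s\ge1$, and $m\ge(2^{14}\kappa^2k/\eta^4)^2$. Consider a randomized algorithm that makes at most $T$ calls at arbitrary points and outputs an $s$-sparse $\hat w$. There is a globally $1$-strongly convex and $\kappa$-smooth $f$ on $\mathbb R^m$ for which

$$\Pr\Big[G(\hat w)\ge(1+\eta)\frac s{\kappa k}\,G_k\Big]\le(T+1)\,m^{-\eta^2k/(128\kappa)}.$$

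The proof is in Appendix C. Thus, as the budget falls from $(1+\eta)\kappa k$ to $(1-\eta)\kappa k$, the number of calls needed for high accuracy rises from the bound of Theorem 1 to $m^{\Omega(\eta^2k/\kappa)}$.

For fixed $\eta$, the number of calls in Theorem 1 is also optimal among deterministic methods, provided that $\kappa\ge2$, $\epsilon$ is small, and $k$ exceeds a constant multiple of $\sqrt\kappa\ln(1/\epsilon)$. Indeed, the classical lower bound $\Omega(\sqrt\kappa\ln(1/\epsilon))$ for smooth strongly convex minimization [25] applies in dimension $k$, even when the optimal support is known.

## V. Conclusion

For ridge-regularized LR, the worst-case price of efficient feature selection is a factor $\kappa_1$ in the number of features, assuming $\mathrm P\ne\mathrm{NP}$. Rounding the weight scaling relaxation attains this factor asymptotically. The same relaxation gives an accelerated method for any objective satisfying the restricted condition (2).

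The method needs valid curvature bounds as input, and we have not shown that its dependence on $\eta$ is optimal. The instances of Theorem 3 can have a restricted condition number much larger than $\kappa_1$. Sharpness in terms of the restricted condition number is therefore proved here only in the black-box model.

## Appendix A: Proof of Theorems 1 and 2

*Supports and calls.* Call one execution of Steps 1 and 2 an epoch. At its start, $\|w\|_0\le s_*+1/\delta$ and $\|v\|_0\le r$. The supports used in the epoch, together with any $k$ further indices, have total size at most

$$s_*+1/\delta+(N+1)r+k\le s_0.$$

Hence (2) applies wherever it is used below in Setting A. There are at most $K(N+1)+1$ calls, which is the stated bound.

In Setting B, the margins at $p$ are computed from stored columns. One scan then yields all gradient entries and retains the $r$ columns selected by Shrink. Only the best candidate so far needs to be stored.

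*A potential.* Let $u$ be a $k$-sparse vector with $G(u)=G_k$. Define

$$h=f-\frac\mu2\|\cdot\|^2,\qquad R=\frac\mu2\big(\delta\|\cdot\|^2+(1-\delta)\Omega_b\big),\qquad P=\frac\mu2(1-\delta)\Gamma_b.$$

Then $R$ is convex, $h+R=f+P$, $\Psi=f+(1-\delta)P$, and $P(u)=0$. Put

$$E=f(w)+P(w)-f(u)+\frac{\delta\mu}2\|u-v\|^2.$$

Since $u$ minimizes $f$ on its support, strong convexity gives $\frac\mu2\|u\|^2\le G_k$. So initially $E\le2G_k$.

*One iteration.* Let $w^+$ and $v^+$ be the updated vectors, let $g=\nabla h(p)$, and let $z$ be the argument of Shrink. Then

$$\delta\mu(z-v^+)=\delta\mu(1-\tau)(v-v^+)-\tau\delta\mu v^+-\tau g.$$

Multiply the inequality of Lemma 3 by $\delta\mu$, and use the identities

$$2(v-v^+)'(u-v^+)=\|v-v^+\|^2+\|u-v^+\|^2-\|u-v\|^2,$$

$$2(v^+)'(u-v^+)=\|u\|^2-\|v^+\|^2-\|u-v^+\|^2.$$

The result is

$$\tau\big[g'(v^+-u)+R(v^+)-R(u)\big]\le\frac{\delta\mu}2\Big[(1-\tau)\|u-v\|^2-\|u-v^+\|^2-(1-\tau)\|v^+-v\|^2\Big].\tag{6}$$

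The vector $w^+-p=\tau(v^+-v)$ is $2r$-sparse, so the smoothness constant $L$ applies in both settings. Strong convexity of $f$ puts the tangent plane of $h$ at $p$ below $h(w)$ and $h(u)$. Therefore

$$\begin{aligned}h(w^+)&\le h(p)+g'(w^+-p)+\frac{L\tau^2}2\|v^+-v\|^2\\&\le(1-\tau)h(w)+\tau h(u)+\tau g'(v^+-u)+\frac{L\tau^2}2\|v^+-v\|^2.\end{aligned}$$

Add $R(w^+)\le(1-\tau)R(w)+\tau R(v^+)$ and apply (6). Since $L\tau^2=\delta\mu/2\le\delta\mu(1-\tau)$, we obtain

$$E^+\le(1-\tau)E.\tag{7}$$

*The epochs.* We claim that

$$\Psi(w^\circ)\le f(u)+\epsilon G_k.\tag{8}$$

We may assume that every candidate has $\Psi(w)>f(u)$. Consider an epoch that starts with potential $E_0$ and has potential $E_1$ when its candidate $w$ is recorded. Then

$$E_1\ge\Psi(w)-f(u)+\delta P(w)>\delta P(w)\ge0.$$

By (7), $E_0>0$ and $E_1\le(1-\tau)^NE_0\le\delta^2E_0$.

By Lemma 2, rounding does not increase $P$. By Lemmas 1 and 2 and (3), it increases $f$ by at most

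$$\frac{\Lambda b}{2s_*}\Gamma_b(w)\le(1-\delta)P(w)\le\Big(\frac1\delta-1\Big)E_1.$$

The next epoch thus starts with potential at most $E_1/\delta\le\delta E_0$. The last candidate has $\Psi(w)-f(u)\le2\delta^{K+1}G_k\le\epsilon G_k$, which proves (8).

*The output.* Let $\nu=(1-\delta)^2\mu$. The definition of $\alpha$ and (3) give $s\ge\alpha b$ and $\Lambda\alpha b/s\le\nu$. The function $f-\frac\nu2\|\cdot\|^2$ is convex on the segment from $0$ to $w^\circ$. Lemmas 1 and 2 now give

$$\begin{aligned}f(\hat w)&\le f(\alpha w^\circ)+\frac\nu2\Gamma_{\alpha b}(\alpha w^\circ)\\&=f(\alpha w^\circ)-\frac\nu2\|\alpha w^\circ\|^2+\frac\nu2\Omega_{\alpha b}(\alpha w^\circ)\\&\le(1-\alpha)f(0)+\alpha\Psi(w^\circ).\end{aligned}$$

By (8), $G(\hat w)\ge\alpha(1-\epsilon)G_k$. The support bounds follow from Lemma 2. ∎

## Appendix B: Proof of Theorem 3

The auxiliary notation in this appendix and the next is local.

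We use the hardness of Label Cover, which follows from the PCP theorem [22] and parallel repetition [23], in the regular form of [24]. An instance is a biregular bipartite graph on $(U,V)$ with a map $\pi_{av}:\Sigma_U\to\Sigma_V$ on each edge $(a,v)$. A labeling satisfies this edge if $\pi_{av}$ sends the label of $a$ to that of $v$.

*For every $\gamma>0$, there are finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\gamma$.*

Comparing many neighbors of one vertex at once, as we do below, follows Feige [24].

*Constants.* Choose a rational $\zeta\in(0,1/8)$ with $2\zeta<\kappa-1$ and

$$\frac t{\kappa(1-4\zeta)}+2\zeta\le(1-2\zeta)\Big(\frac t\kappa+\eta\Big).\tag{9}$$

Put $h=\lceil1/\zeta\rceil$, $B=\lceil2h\kappa/\zeta^3\rceil$, and $\gamma=\zeta^3/(2h^2B^2)$.

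*A quadratic form.* Let $k=|U|$. Create one feature for each pair $(a,\sigma)\in U\times\Sigma_U$, and write $W_a=\sum_\sigma w_{a\sigma}$.

A random *tuple* consists of a uniform $v\in V$ and independent uniform neighbors $a_1,\dots,a_h$ of $v$. Each $a_i$ is uniform on $U$, and there are polynomially many tuples. Define

$$z_i=\sum_\sigma w_{a_i\sigma}\,e_{\pi_{a_iv}(\sigma)},\qquad\bar z=\frac1h\sum_iz_i,\qquad Q(w)=k\,\mathbb E\,\frac1h\sum_i\|z_i-\bar z\|^2.$$

Since $\sum_i\|z_i-\bar z\|^2\le\sum_i\|z_i\|^2$, every coordinate vector has $Q(e_j)\le1$. Choose a rational matrix $A$ with

$$\|Aw\|^2=(\kappa-1-2\zeta)Q(w)+\zeta\sum_aW_a^2.$$

Such a matrix can be built in polynomial time. The right side is a weighted sum of squares of rational linear forms, and each weight $p/q$ has polynomially bounded $p$ and $q$. That weight is realized by $pq$ copies of the form divided by $q$. The columns of $A$ have squared norm at most $\kappa-1-\zeta$.

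*The LR instance.* Put $M=\lceil\kappa^3k^2/\zeta\rceil$, $C=2M^2$, and $Y=(1-2\zeta)k/2$. Use each row of $A/M$ as an example twice, once with each label. Add the example $\mathbf1/M^2$ with label $+1$. Then

$$\kappa_1=1+\max_j\|Ae_j\|^2+\frac1{2M^2}\le\kappa.$$

Since $\ln(1+e^{-x})=\ln2-x/2+\ln\cosh(x/2)$,

$$G(w)=\mathbf1'w-\frac12\|w\|^2-4M^2\sum_l\ln\cosh\frac{(Aw)_l}{2M}-2M^2\ln\cosh\frac{\mathbf1'w}{2M^2}.\tag{10}$$

Let $\tilde G(w)=\mathbf1'w-\frac12\|w\|^2-\frac12\|Aw\|^2$. The bounds $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$ give

$$\tilde G(w)-\frac{(\mathbf1'w)^2}{4M^2}\le G(w)\le\tilde G(w)+\frac{\|Aw\|^4}{48M^2}.\tag{11}$$

*Satisfiable instances.* Let $u$ be the indicator of the labels given to $U$ by a satisfying labeling. It is $k$-sparse. In every tuple the $z_i$ coincide, so $Q(u)=0$. Thus $\tilde G(u)=(1-\zeta)k/2$, and (11) gives $G(u)\ge Y$.

*Instances of value at most $\gamma$.* Let $\|w\|_0\le tk$, and put $S_a=\{\sigma:w_{a\sigma}\ne0\}$. Call a tuple *good* if all $|S_{a_i}|\le B$ and the sets $\pi_{a_iv}(S_{a_i})$, $i=1,\dots,h$, are pairwise disjoint.

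By Markov's inequality, $\Pr[|S_{a_i}|>B]\le\kappa/B$. Let $\chi$ be the probability that $S_{a_1}$ and $S_{a_2}$ both have size at most $B$ and have intersecting projections.

To bound $\chi$, label each $a$ by a uniform element of $S_a$. Independently, label each $v$ by choosing a uniform neighbor and projecting a uniform element of its set. Use arbitrary labels for empty sets. In expectation, this satisfies at least a fraction $\chi/B^2$ of the edges. Hence $\chi\le B^2\gamma$, and

$$\Pr[\text{not good}]\le h\kappa/B+h^2B^2\gamma\le\zeta^3.$$

In a good tuple the $z_i$ are orthogonal, so $\sum_i\|z_i-\bar z\|^2=(1-1/h)\sum_i\|z_i\|^2$. The vector $z_i$ has at most $|S_{a_i}|$ nonzero entries, and they sum to $W_{a_i}$. Put $\beta_a=\Pr[\text{not good}\mid a_1=a]$. Summing over nonempty sets, the Cauchy–Schwarz inequality gives

$$Q(w)\ge(1-\zeta)\sum_a(1-\beta_a)\frac{W_a^2}{|S_a|},\qquad\|w\|^2\ge\sum_a\frac{W_a^2}{|S_a|}.$$

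Consequently,

$$\tilde G(w)\le\sum_a\Big[W_a-\frac{W_a^2}2\Big(\frac{1+(\kappa-1-2\zeta)(1-\zeta)(1-\beta_a)}{|S_a|}+\zeta\Big)\Big].$$

If $\beta_a\le\zeta$, the numerator is at least $\kappa(1-4\zeta)$, and the summand is at most $|S_a|/(2\kappa(1-4\zeta))$. At most $\zeta^2k$ vertices have $\beta_a>\zeta$, and each contributes at most $1/(2\zeta)$. Therefore

$$\tilde G(w)\le\frac k2\Big(\frac t{\kappa(1-4\zeta)}+\zeta\Big).$$

We may assume $G(w)\ge0$. Then (10) gives $\|w\|^2\le2\|w\|_1$. With $\|w\|_1^2\le\kappa k\|w\|^2$, this yields $\|w\|_1\le2\kappa k$, and so $\|Aw\|\le2\kappa^{3/2}k$. The last term of (11) is then at most $\zeta^2\le\zeta k/2$. By (9), $G(w)\le(t/\kappa+\eta)Y$. ∎

## Appendix C: Proof of Theorem 4

As in oracle lower bounds for set functions [26], we hide a random subset that a fixed query is unlikely to detect.

Let $S$ be a uniform $k$-subset of the coordinates. Put $a=\mathbf1_S/\sqrt k$, $\zeta=\eta/4$, $D=\kappa-1$, $c=\zeta D/\kappa$, and $\vartheta=\zeta^2/\kappa$. Define

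$$h_1(w)=\frac{D(1-\zeta)}2\|w\|^2,\qquad h_2(w)=\frac D2\big(\|w\|^2-(a'w)^2\big)+\frac c2(a'w)^2.$$

With $*$ denoting the convex conjugate, let

$$h=\big(\max\{h_1^*,h_2^*\}\big)^*,\qquad f_S(w)=h(w)+\frac12\|w\|^2-\mathbf1'w.$$

Both $h_1^*$ and $h_2^*$ are $(1/D)$-strongly convex, and so is their maximum. Hence $h$ is convex and $D$-smooth, and $f_S$ is $1$-strongly convex and $\kappa$-smooth. Also $h(0)=0$ and $h\le\min\{h_1,h_2\}$. Evaluating at $\mathbf1_S$ gives

$$G_k\ge(1-c)k/2\ge(1-\zeta)k/2.\tag{12}$$

*Uninformative points.* Call $w$ *uninformative* if $(a'w)^2\le\vartheta\|w\|^2$. For such $w$ and $g=\nabla h_1(w)$,

$$h_2^*(g)\le\frac{\|g\|^2}{2D}+\frac{\vartheta\|g\|^2}{2c}=\frac{(1+\zeta)\|g\|^2}{2D}\le h_1^*(g).$$

Thus $h(w)\ge g'w-h_1^*(g)=h_1(w)$. Since $h\le h_1$ everywhere, the two functions have the same value and gradient at $w$. A call at $w$ therefore returns the same answer as it would for

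$$f_0=h_1+\tfrac12\|\cdot\|^2-\mathbf1'(\cdot),$$

which does not depend on $S$.

The function $f_0$ has curvature at least $\kappa(1-\zeta)$. So, by (12), an uninformative $s$-sparse point has gain at most

$$\frac s{2\kappa(1-\zeta)}\le\frac s{\kappa k}\cdot\frac{G_k}{(1-\zeta)^2}<(1+\eta)\frac s{\kappa k}G_k.$$

*A fixed point is almost always uninformative.* The origin always is. Let $\|w\|=1$ and $I=\{j:w_j^2>\vartheta/(4k)\}$, so that $|I|\le4k/\vartheta$. Splitting $a'w$ according to $I$ gives

$$|a'w|\le\frac{\sqrt\vartheta}2+\sqrt{\frac{|S\cap I|}k}.$$

Hence $w$ is uninformative unless $|S\cap I|\ge l:=\lceil\vartheta k/4\rceil$. By the assumption on $m$, this event has probability at most

$$\binom kl\Big(\frac{|I|}m\Big)^l\le\Big(\frac{16ek}{\vartheta^2m}\Big)^l\le m^{-l/2}\le m^{-\eta^2k/(128\kappa)}.$$

*Conclusion.* Fix the randomness of the algorithm and run it on $f_0$. Its queries and its output are at most $T+1$ points independent of $S$. If all are uninformative, the run on $f_S$ is identical and misses the target gain. A union bound, followed by averaging over $S$ and the randomness of the algorithm, proves the theorem. ∎
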